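# A STATIONARY READOUT MAKES SAMPLED SOFTMAX EXACT AT EVERY NUMBER OF DRAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Head-tail sampled softmax (HTSS) trains a language model against an unbiased estimate of the partition function, then predicts with the softmax of its scores. Existing guarantees for such losses become exact only as the number of draws $M$ grows. We show that the softmax is the wrong readout, and find the right one. Replacing a token by a draw from its own sampled softmax defines a Markov chain on the vocabulary. At the optimum of the loss, the chain's stationary distribution is the data distribution, for every $M\ge1$. For every unbiased scheme and all scores, this *stationary readout* has KL error at most $1+v$ times the excess population loss, where $v$ is the largest variance of an importance weight. No other readout admits a finite constant. The constant is optimal for inverse-inclusion weights and within 1 of optimal for HTSS, whose readout we compute in near-linear time. The softmax, by contrast, deflates every head token at every head size. It also has a sharp threshold: a vanishingly rare token whose probability is twice its expected number of draws can receive half the mass, even as the estimator's variance at the true logits tends to zero.

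## 1 INTRODUCTION

A language model's predictions depend on the loss that trains its scores and on the readout that turns them into probabilities. Anonymous (2027) shows how much the second choice matters. Models trained with in-batch negatives reach five times the perplexity of cross-entropy, and a $\log q$ shift at inference removes about 80% of the loss gap. That paper then proposes HTSS, which sums frequent tokens exactly and importance-samples the rest, and reads it out through the ordinary softmax.

The argument for this readout is asymptotic. The estimate $\hat Z$ is unbiased, so the loss approaches cross-entropy as $M\to\infty$. At finite $M$, the authors observe a deficit on frequent tokens that survives even when those tokens are summed exactly, and they leave its cause open.

We ask of HTSS what they asked of in-batch training. *Is the error of sampling in the trained scores, or in how they are read?* For the population loss, all of it is in the readout, and it can be removed without changing training.

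**Contributions.** (i) We identify the only exact readout and prove that it turns excess loss into KL error at rate $1+v$, with a lower bound that matches exactly for inverse-inclusion weights (§3.2). (ii) We compute it for HTSS in near-linear time, although it is defined by a dense $V\times V$ chain (§3.3). (iii) We determine what the softmax reads instead, including a threshold that variance bounds do not detect (§4).

## 2 RELATED WORK

**The bias of sampled softmax.** Importance-sampled normalizers go back to Bengio & Senécal (2008), and exact summation over a subset to Botev et al. (2017). Later work studies the bias of the gradient (Blanc & Rendle, 2018; Rawat et al., 2019) or of the loss (Pu et al., 2026). Lin et al. (2025) rule out unbiased softmax estimates from a sampled subset. Rawat et al. (2021) explain head-tail trade-offs through a Jensen upper bound on the loss. That bound equals cross-entropy for every unbiased scheme, so it cannot show the effects studied here. All of these keep the softmax as the readout.

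**Changing the loss.** Conditional likelihood (McFadden, 1978) and ranking NCE (Ma & Collins, 2018) are consistent at finite $M$, but they train a different objective. Closest to our construction, Olmin et al. (2024) write ranking NCE as contrastive divergence with a resampling kernel that preserves the model's softmax. We use the analogous kernel for losses where it does not.

**Links and regret bounds.** Recovering probabilities by inverting a loss's optimality condition is the idea behind proper composite losses (Williamson et al., 2016; Wang & Scott, 2024), and Lemma 1 is an instance of it. Comparing losses through the curvature of their Bayes risks also comes from that literature. Stationary distributions serve as estimators in choice models (Maystre & Grossglauser, 2015). Li et al. (2026) bound retrieval regret by the square root of a contrastive excess risk. We know of no earlier exact readout or sharp KL bound for unbiased sampled normalizers.

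## 3 METHOD

**Notation.** Fix a context with next-token distribution $p$ on $V\ge2$ tokens. For scores $s$, write $u_c=e^{s_c}$, $Z=\sum_cu_c$ and $\sigma=u/Z$. For a set $A$, we write $p(A)=\sum_{c\in A}p_c$, and likewise for other vectors.

**Schemes.** A *scheme* draws, for each target $t$, a nonnegative weight vector $W$ with $W_t=1$. Its law is known and does not depend on $s$. It defines

$$\hat Z=\sum_cW_cu_c,\qquad \ell_t(s)=\mathbb E_t\log\hat Z-s_t,\qquad L(p,s)=\sum_tp_t\,\ell_t(s).$$

The excess loss is $\Delta(p,s)=L(p,s)-\inf_{s'}L(p,s')$. The scheme is *unbiased* if $\mathbb E_tW_c=1$ for all $t,c$. The weights may be arbitrarily correlated. We set

$$v=\max_{t,c}\operatorname{Var}_t(W_c),\qquad \pi_{tc}=\Pr\nolimits_t(W_c>0),\qquad\pi_{\min}=\min_{t,c}\pi_{tc}.$$

HTSS splits the vocabulary into a head $H$ and a tail $T$, and makes $M$ i.i.d. draws from a proposal $q$ on $T$. A tail token has expected count $\lambda_c=Mq_c$ and is drawn with probability $\pi_c=1-(1-q_c)^M$. Tokens in $H\cup\{t\}$ have weight 1. Every other token's weight is its count divided by $\lambda_c$.

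### 3.1 THE CHAIN INSIDE THE LOSS

Start at a token $t$, draw weights as if $t$ were the target, and move to $c$ with probability $\hat\sigma_c=W_cu_c/\hat Z$. The transition matrix and the *stationary readout* $r(s)$ are defined by

$$P_s(t,c)=\mathbb E_t\,\hat\sigma_c,\qquad r(s)P_s=r(s).\tag{1}$$

The gradient of the loss is $pP_s-p$. Scores are therefore optimal exactly when $r(s)=p$ (Lemma 1).

Both familiar readouts are special cases. Cross-entropy gives $r(s)=\sigma$. Uncorrected i.i.d. negatives have optimum $u\propto p/q$ (van den Oord et al., 2018), so $r(s)\propto qu$, the $\log q$ shift. For an unbiased scheme that ever omits a token, no shift or temperature reproduces $r$ (Prop. 2).

### 3.2 WHAT UNBIASEDNESS BUYS

Exactness at the optimum would be of little use if the readout amplified small errors without bound. Our main result controls the amplification everywhere. For every unbiased scheme, every $p$ and every $s$,

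$$\boxed{\ \mathrm{KL}\big(p\,\|\,r(s)\big)\ \le\ (1+v)\,\Delta(p,s)\ }\tag{2}$$

(Prop. 1). There is no additive bias term and no assumption on the range of the scores. Averaging over contexts gives the same bound for any model, with both losses measured from their Bayes values.

**The readout and the constant are forced.** Any readout satisfying (2) with some finite constant equals $r$, and the constant is at least $1/\pi_{\min}$ (Prop. 2). If each included token has weight $1/\pi_{tc}$, then $1+v=1/\pi_{\min}$, so (2) is sharp. For HTSS, the best constant lies in $[v,1+v]$. Over all unbiased schemes with $N$ negatives, it is exactly $(V-1)/N$ (Cor. 1).

### 3.3 COMPUTING THE READOUT

Each entry of $P_s$ averages over all outcomes of $M$ draws. For HTSS, the identity $1/\hat Z=\int_0^\infty e^{-z\hat Z}dz$ factors this average and separates $t$ from $c$. A quadrature with $J$ nodes then reduces (1) to a chain on $J+1$ states. Every coordinate of $r(s)$ is obtained to relative accuracy $\varepsilon$ in $O(VJ^2+J^3)$ operations. Here $J$ is polylogarithmic in $V$, $1/\varepsilon$ and the dynamic range of $\hat Z$ (Prop. 3). The computation uses the scores and the sampler's tables, with no data or fitted parameters.

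## 4 WHAT THE SOFTMAX READS

Throughout this section the scores minimize the population loss.

### 4.1 CONFIDENT PREDICTIONS

**Takeaway.** When HTSS is confident in a tail token $a$, the softmax understates the chance of error by the factor $\pi_a$. As $\sigma_a\to1$, we have $1-\sigma_a\sim\pi_a(1-p_a)$ (Prop. 2).

Overconfidence is known for uncorrected binary negative sampling (Petrov & Macdonald, 2023). Here it survives exact importance weights. In the GPT-2 runs of Anonymous (2027), the draws cover about 13K of 48K tail tokens, so $\pi_a$ averages about 0.27.

**A two-token example.** Let one token always be scored, and let the other, $a$, enter as a negative with probability $\pi$ and weight $1/\pi$. If the softmax odds of $a$ are $x$, the chain enters $a$ with probability $\pi x/(\pi+x)$ and leaves it with probability $1/(1+x)$. The true odds are the ratio of these two numbers.

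Table 1: **The true probability $p_a$ behind each softmax reading**, computed from that ratio.

| Softmax $\sigma_a$ | 0.10 | 0.50 | 0.90 | 0.99 |
|---|---|---|---|---|
| $\pi=0.25$ | 0.079 | 0.286 | 0.709 | 0.961 |
| $\pi=0.05$ | 0.037 | 0.087 | 0.332 | 0.833 |

### 4.2 THE EXACT HEAD

**Takeaway.** The softmax divides every head probability by the same factor $\mathbb E[Z/\hat Z]>1$, for every $M$ and every head that leaves at least two tail tokens (Prop. 4).

Anonymous (2027) suspects that the sampled normalizer causes the frequent-token deficit. Proposition 4 shows that at the optimum it necessarily produces a deficit of that sign.

### 4.3 A THRESHOLD THAT THE VARIANCE MISSES

**Setup.** Let $\gamma_c=p_c/\lambda_c$ on $T$, $\gamma_c=0$ on $H$, and $\chi=\sum_cp_c\gamma_c$. At the true logits, $\operatorname{Var}_t(\hat Z)/Z^2\le\chi$. We let $\chi\to0$ with the $\gamma_c$ bounded and $p(H)$ bounded away from zero.

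**Takeaway.** The softmax multiplies perplexity by

$$e^{\mathrm{KL}(p\|\sigma)}\approx1+\sum_{c\in T}\Big(\frac{p_c}{Mq_c}-1\Big)_+,\tag{3}$$

in the sense of the two-sided bound in Prop. 5.

If $M$ exceeds $\max_{c\in T}p_c/q_c$ by any fixed factor, the error vanishes. If it falls short by any fixed factor, the error stays bounded away from zero. A single token with $p_c=2\lambda_c\to0$ takes half the mass and doubles the perplexity. The stationary readout of the same scores is exactly $p$.

### 4.4 NEGATIVES FROM THE SAME DOCUMENT

**Takeaway.** In-batch training can lose information that no readout recovers.

When the pool contains the current document, its law depends on the unknown source, so (1) is unavailable. Context tokens then act as negatives, which Welleck et al. (2020) use deliberately to suppress repetition. For one source that repeats its words, the suppression cancels the signal exactly, and zero scores are optimal in every context (Prop. 6).

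## 5 CONCLUSION

The optimum of a sampled softmax with an unbiased normalizer determines the data distribution at every number of draws. The distribution is the stationary law of the loss's own resampling chain. Read this way, the variance of the weights multiplies the excess loss and leaves no error floor.

**Limitations.** We ran no experiments. Equation (2) does not imply that $r$ beats the softmax on a given checkpoint, whose excess loss may be large. Section 4 describes optima, which training may approach slowly. Equation (3) needs $\lambda_c\to0$ for the affected tokens, so it does not quantify the GPT-2 runs. Our running time counts exact real operations.

## A THEORY

App. §A.1 proves the upper bound and App. §A.2 its converse. App. §A.3 gives the algorithm, App. §A.4 describes the softmax of the HTSS optimum, and App. §A.5 treats in-batch negatives.

**Standing assumptions and notation.** The vector $W$ takes finitely many values, and $\pi_{\min}>0$. Both hold for HTSS with a full-support proposal. Every entry of $P=P_s$ is then positive, so $r(s)$ is unique and has full support. A *readout* is any map from score vectors to distributions. We often use *flow balance*: in stationarity, the probability flow into a set equals the flow out of it.

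### A.1 EXACTNESS AND THE KL BOUND

**Lemma 1** (exactness). *For any scheme and any full-support $p$, the function $L(p,\cdot)$ has a unique minimizer $s(p)$ with zero sum, and $s(p)$ is smooth in $p$. A vector $s$ minimizes $L(p,\cdot)$ if and only if $r(s)=p$.*

*Proof.* Differentiating gives

$$\nabla_sL(p,s)=pP_s-p,\qquad f^\top\nabla_s^2L(p,s)f=\sum_tp_t\,\mathbb E_t\operatorname{Var}_{\hat\sigma}(f).\tag{4}$$

If $f_c\ne f_t$, the variance is positive on the event $W_c>0$. So the Hessian is positive definite on zero-sum vectors. The loss is unchanged by adding a constant to $s$.

Each $\ell_t$ is nonnegative, and $\ell_t(s)\ge\mathbb E_t\log(1+W_ce^{s_c-s_t})$ for $c\ne t$. Hence $L\to\infty$ as $\max s-\min s\to\infty$. This gives existence and uniqueness, and the implicit function theorem gives smoothness. By convexity, $s$ is a minimizer exactly when $pP_s=p$. □

**Proposition 1** (KL bound). *For every unbiased scheme, every distribution $p$ and every $s\in\mathbb R^V$, Eq. (2) holds.*

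*Proof. A path of problems.* Put $r=r(s)$, $\xi=p-r$ and $p^\tau=r+\tau\xi$. For $0\le\tau<1$, the distribution $p^\tau$ has full support. Let $s^\tau=s(p^\tau)$ and

$$F(\tau)=\Delta(p^\tau,s)=L(p^\tau,s)-L(p^\tau,s^\tau).$$

Optimality of $s^\tau$ gives $F'(\tau)=\sum_t\xi_t\big(\ell_t(s)-\ell_t(s^\tau)\big)$. By Lemma 1, $s^0-s$ is a constant vector, so $F(0)=F'(0)=0$.

Fix $\tau$, and evaluate $P,\sigma,\hat\sigma,Z,\hat Z$ at $s^\tau$. Let $\Sigma=\nabla_s^2L(p^\tau,s^\tau)$, $g=\xi-\xi P$ and $\dot s=ds^\tau/d\tau$. Differentiating $\nabla_sL(p^\tau,s^\tau)=0$ gives $\Sigma\dot s=g$. Since $\Sigma$ is positive semidefinite, every vector $f$ satisfies

$$F''(\tau)=\langle g,\dot s\rangle=\dot s^\top\Sigma\dot s\ \ge\ 2\langle g,f\rangle-f^\top\Sigma f.\tag{5}$$

*Stationarity completes a square.* Take $f_c=\xi_c/p^\tau_c$ and $\hat f=\sum_c\hat\sigma_cf_c$. Let $\mathbb E$ average over $t\sim p^\tau$ and the weights. Then $\mathbb Ef_t=0$ and $\langle g,f\rangle=\mathbb E[f_t(f_t-\hat f)]$. Because $p^\tau P=p^\tau$, Eq. (4) gives

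$$f^\top\Sigma f=\mathbb E\sum_c\hat\sigma_cf_c^2-\mathbb E\hat f^2=\mathbb Ef_t^2-\mathbb E\hat f^2.$$

Substituting both into (5),

$$F''(\tau)\ge\mathbb E\big[(f_t-\hat f)^2\big].\tag{6}$$

*Unbiasedness bounds the square.* Let $\bar f=\sum_c\sigma_cf_c$. For each target $t$,

$$\mathbb E_t\Big[\frac{\hat Z}{Z}(f_t-\hat f)\Big]=\sum_c\sigma_c\,\mathbb E_t[W_c]\,(f_t-f_c)=f_t-\bar f.$$

By Jensen's inequality, $\mathbb E_t[(\hat Z/Z)^2]\le\sum_c\sigma_c\mathbb E_tW_c^2\le1+v$. Cauchy–Schwarz then gives $(f_t-\bar f)^2\le(1+v)\,\mathbb E_t[(f_t-\hat f)^2]$. Averaging over $t$ and using (6),

$$(1+v)F''(\tau)\ \ge\ \mathbb E\big[(f_t-\bar f)^2\big]\ \ge\ \mathbb Ef_t^2=\sum_c\frac{\xi_c^2}{p_c^\tau}=\frac{d^2}{d\tau^2}\mathrm{KL}(p^\tau\|r).$$

*Integration.* The divergence and its derivative also vanish at $\tau=0$. Integrating twice gives $\mathrm{KL}(p^\tau\|r)\le(1+v)F(\tau)$ for $\tau<1$. On $[0,1]$, the function $F(\tau)=\Delta(p^\tau,s)$ is a supremum of affine functions, hence convex, so $F(\tau)\le\tau F(1)$. Let $\tau\to1$. □

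### A.2 NO OTHER READOUT, AND THE BEST CONSTANT

**Proposition 2** (converse). *Fix an unbiased scheme.*

*(a) Along any sequence of scores with $\sigma_a\to1$, we have $\sum_{b\ne a}\pi_{ba}\,r_b(s)\sim1-\sigma_a$.*

*(b) If a readout $G$ and a finite $C$ satisfy $\mathrm{KL}(p\|G(s))\le C\Delta(p,s)$ for all $p,s$, then $G=r$ and $C\ge1/\pi_{\min}$.*

*(c) If $r(s)=\operatorname{softmax}(\beta s+\delta)$ for all $s$, with $\beta\in\mathbb R$ and $\delta\in\mathbb R^V$ fixed, then $\pi_{\min}=1$.*

*Proof. (a)* Let $X=\sum_{c\ne a}W_cu_c/u_a$. The weights are bounded, so $X\to0$ uniformly. Thus

$$1-P(a,a)=\mathbb E_a\frac{X}{1+X}\sim\mathbb E_aX\sim1-\sigma_a,$$

and $P(b,a)\to\pi_{ba}>0$ for $b\ne a$. Flow balance at $a$ reads $\sum_{b\ne a}r_bP(b,a)=r_a(1-P(a,a))$. It gives first $r_a\to1$ and then the claim.

*(b)* Taking $p=r(s)$ makes $\Delta=0$, so $G(s)=r(s)$.

For the constant, fix $a\ne b$ and let $\mathcal O$ be the set of other tokens. For $y\in\{1,2\}$, define $s^{(y)}$ by $u_a=1$, $u_b=y\epsilon$ and $u_c=\epsilon^2$ on $\mathcal O$. Let $\epsilon\to0$.

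By (a), $r_b=O(\epsilon)$. Since $P(t,c)\le u_c/u_t$, the flow into $\mathcal O$ is $O(\epsilon^2)$. The flow out is at least $(\pi_{\min}-o(1))\,r(\mathcal O)$. Hence $r(\mathcal O)=O(\epsilon^2)$, and (a) yields

$$r_b(s^{(y)})\sim y\epsilon/\pi_{ba}.\tag{7}$$

Take $p=r(s^{(1)})$, for which $s^{(1)}$ is optimal. The difference $\ell_t(s^{(2)})-\ell_t(s^{(1)})$ has three cases:

- For $t=a$, it is $\epsilon+O(\epsilon^2)$.
- For $t=b$, it tends to $-\pi_{ba}\log2$, since the realized difference tends to $-\log2$ when $W_a>0$ and to 0 otherwise.
- For $t\in\mathcal O$, it lies in $[0,\log2]$.

Therefore $\Delta(p,s^{(2)})\sim(1-\log2)\epsilon$. With $r=r(s^{(2)})$, the divergence $\mathrm{KL}(p\|r)$ is the sum of the nonnegative terms $p_c\log(p_c/r_c)-p_c+r_c$. By (7), the term $c=b$ is asymptotic to $(1-\log2)\epsilon/\pi_{ba}$. So $C\ge1/\pi_{ba}$ for every pair.

*(c)* Equation (7) gives $\epsilon^\beta e^{\delta_b-\delta_a}\sim\epsilon/\pi_{ba}$. Thus $\beta=1$ and $e^{\delta_a-\delta_b}=\pi_{ba}$. Exchanging $a$ and $b$ gives $\pi_{ab}\pi_{ba}=1$, so both equal 1. □

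**Corollary 1** (best constants). *Let $C^*$ be the least constant in Prop. 2(b). If $W_c\in\{0,1/\pi_{tc}\}$, then $C^*=1+v=1/\pi_{\min}$. For HTSS, $v\le C^*\le1+v$. For an integer $1\le N<V$, the least $C^*$ among unbiased schemes that score on average at most $N$ distinct negatives for each target is $(V-1)/N$.*

*Proof.* Propositions 1 and 2 give $1/\pi_{\min}\le C^*\le1+v$. In the first case, $\mathbb E_tW_c^2=1/\pi_{tc}$. For HTSS, $v=(1-q_{\min})/(Mq_{\min})$ and $\pi_{\min}\le Mq_{\min}$. Finally, $\sum_{c\ne t}\pi_{tc}\le N$ forces $\pi_{\min}\le N/(V-1)$. Uniform sampling without replacement, with weights $(V-1)/N$, attains this value. □

### A.3 A NEAR-LINEAR ALGORITHM

For HTSS, put $w_c=u_c/\lambda_c$ on $T$ and $w_c=0$ on $H$. With $d_t=u(H\cup\{t\})$ and draws $c_1,\dots,c_M$, we have $\hat Z=d_t+\sum_{i:c_i\ne t}w_{c_i}$.

We use two published results.

- *Exponential sums* (Beylkin & Monzón, 2010). For $x_0>0$, $\Lambda\ge2$ and $0<\delta\le1/4$, there are explicit positive $a_j,z_j$, with $j\le J=O(\log(1/\delta)\log(\Lambda/\delta))$, such that $\sum_ja_je^{-z_jx}$ is within a factor $e^{\pm\delta}$ of $1/x$ on $[x_0,\Lambda x_0]$.
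- *The Markov chain tree theorem* (Anantharam & Tsoucas, 1989). For an irreducible chain, the stationary probability of $c$ is proportional to the sum, over spanning trees directed toward $c$, of the product of the $V-1$ transition rates on the tree.

By the second, changing each off-diagonal rate by a factor within $e^{\pm\delta}$ changes each stationary probability by a factor within $e^{\pm2V\delta}$ (see also O'Cinneide, 1993).

**Proposition 3** (computation). *For HTSS, let $\Lambda=2Z/(q_{\min}\min_td_t)$ and $0<\varepsilon\le1$. One can compute a distribution $\tilde r$ with $|\log(\tilde r_c/r_c(s))|\le\varepsilon$ for all $c$ using $O(VJ^2+J^3)$ arithmetic operations, exponentials and logarithms, where $J=O(\log(V/\varepsilon)\log(V\Lambda/\varepsilon))$.*

*Proof. Separation.* Let $\phi_t(z)=\sum_{c\in T}q_c\exp(-zw_c\mathbb 1[c\ne t])$. For one $z$, all $V$ values cost $O(V)$, since each differs from a common sum in at most one term. For $c\ne t$, independence of the draws gives

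$$\mathbb E_t\big[W_ce^{-z\hat Z}\big]=\begin{cases}e^{-zd_t}\phi_t(z)^M,&c\in H,\\ e^{-zd_t}\phi_t(z)^{M-1}e^{-zw_c},&c\in T.\end{cases}$$

We have $\min_td_t\le\hat Z\le2Z/q_{\min}$. Apply the exponential sum to $1/\hat Z$ with $\delta=\varepsilon/(2V)$. Off the diagonal, $P$ is then within a factor $e^{\pm\delta}$ of the product $AB$, where, for $1\le j\le J$,

$$A_{tj}=a_je^{-z_jd_t}\phi_t(z_j)^{M-1},\qquad B_{jc}=u_ce^{-z_jw_c}\mathbb 1[c\in T],$$

$$A_{t0}=\sum_{j=1}^JA_{tj}\phi_t(z_j),\qquad B_{0c}=u_c\mathbb 1[c\in H].$$

Index 0 is dropped if $H$ is empty.

*Reduction.* Rescale the rows of $B$ to sum to 1, and rescale the columns of $A$ to preserve $AB$. Let $D$ be the diagonal matrix of row sums of $A$, which are also those of $AB$. Then $Q=BD^{-1}A$ is a positive stochastic matrix of size at most $J+1$. Forming $Q$ and finding its stationary law $y$ costs $O(VJ^2+J^3)$.

Set $x=yBD^{-1}$. Then $xA=y$, so $xAB=yB=xD$. The diagonal of $AB$ cancels from this equation, leaving flow balance for the rates $(AB)_{tc}$ with $t\ne c$. By the tree theorem, normalizing $x$ gives the required $\tilde r$. □

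Using $\tilde r$ in place of $r$ adds at most $\varepsilon$ to the left side of (2).

### A.4 THE SOFTMAX OF THE HTSS OPTIMUM

Here $p$ has full support and $s$ minimizes the HTSS loss, so $pP=p$.

**Proposition 4** (the head is deflated). *If $|T|\ge2$, then $\sigma_c=p_c/\alpha$ for every $c\in H$, where $\alpha=\sum_tp_t\,\mathbb E_t[Z/\hat Z]>1$.*

*Proof.* A head token has $W_c=1$ for every target, so $p_c=\sum_tp_tP(t,c)=\alpha\sigma_c$. Jensen's inequality gives $\mathbb E_t[Z/\hat Z]\ge1$. It is strict for $t\in T$, because with positive probability every draw equals $t$, and then $\hat Z=d_t<Z$. □

**Proposition 5** (threshold). *Define $\gamma_c$ and $\chi$ as in §4.3. Let $\mathcal B=\{c:\gamma_c\le1/2\}$ and $\Phi(x)=1+\sum_c(x\gamma_c-1)_+$. For all $\eta,\Gamma>0$ there are $C_0,\chi_0>0$, depending on nothing else, with the following property. If $p(H)\ge\eta$, $\max_c\gamma_c\le\Gamma$ and $\chi\le\chi_0$, then, with $\varepsilon=C_0\sqrt\chi$,*

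$$\Phi(1-\varepsilon)\le1/\sigma(\mathcal B)\le\Phi(1+\varepsilon)+\varepsilon,\tag{8}$$

$$(1-\varepsilon)\log\Phi(1-\varepsilon)-\varepsilon\ \le\ \mathrm{KL}(p\|\sigma)\ \le\ \log\Phi(1+\varepsilon)+\varepsilon.\tag{9}$$

*Proof.* Implied constants depend only on $\eta$ and $\Gamma$, and we take $\chi_0\le\eta/66$. Let $\mathcal U$ be the complement of $\mathcal B$. Then $p(\mathcal U)\le2\chi$ and $\lambda(\mathcal U)\le2p(\mathcal U)\le4\chi$. So the event $\mathcal G$ that no draw lies in $\mathcal U$ has probability at least $1-4\chi$.

Shift the scores so that $u(\mathcal B)=1$, which makes $Z=1/\sigma(\mathcal B)$. Put $Y=\sum_{c\in\mathcal B}W_cu_c$, so $\mathbb E_tY=1$ for every $t$. Let $\hat Z^-$ be $\hat Z$ without the last draw's contribution. By symmetry of the draws,

$$P(t,c)=\begin{cases}u_c\,\mathbb E_t[1/\hat Z],&c\in H\cup\{t\},\\ u_c\,\mathbb E_t[1/(w_c+\hat Z^-)],&\text{otherwise.}\end{cases}\tag{10}$$

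*The bulk concentrates.* For $t\in\mathcal B$, we have $\hat Z^-\le\hat Z=Y$ on $\mathcal G$. By (10) and Cauchy–Schwarz,

$$P(t,c)\ge u_c\,\mathbb E_t\frac{\mathbb 1_{\mathcal G}}{w_c+Y}\ge\frac{u_c\Pr(\mathcal G)^2}{1+w_c}.$$

Hence, for every $c$,

$$p_c\ \ge\ \sum_{t\in\mathcal B}p_tP(t,c)\ \ge\ (1-10\chi)\frac{u_c}{1+w_c}.\tag{11}$$

Since $p_cw_c=\gamma_cu_c$, this gives $p_c\ge(1-10\chi-\gamma_c)u_c$. On $\mathcal B$ it follows that $u_c\le3p_c$ and $u_c-p_c\le3p_c(10\chi+\gamma_c)$. Summing the latter over $\mathcal B\cap T$ gives $u(H)\ge\eta-33\chi\ge\eta/2$. The former gives

$$\operatorname{Var}_tY\le\sum_{c\in\mathcal B\cap T}u_c^2/\lambda_c\le9\chi,\qquad\mathbb E_t|Y-1|\le3\sqrt\chi.\tag{12}$$

*Flow balance fixes the other tokens.* Let $c\in\mathcal U$. Its inflow is at most $u_c/w_c=\lambda_c$ by (10), and at least the middle expression of (11). Its outflow is $p_c(1-P(c,c))$. Dividing by $\lambda_c$,

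$$(1-10\chi)\frac{w_c}{1+w_c}\le\gamma_c\big(1-P(c,c)\big)\le1.\tag{13}$$

For target $c$, we have $\hat Z\ge u_c+Y$, with equality on $\mathcal G$. The function $y\mapsto y/(u_c+y)$ is increasing, concave, and at least $\min(y,1)/(1+u_c)$. Thus (12) and Jensen's inequality give

$$\frac{1-3\sqrt\chi}{1+u_c}\le1-P(c,c)\le\frac1{1+u_c}+4\chi.\tag{14}$$

From (13) and (14), $u_c\ge(1-3\sqrt\chi)\gamma_c-1$. If $w_c\ge\chi^{-1/2}$, they also give

$$\frac{\gamma_c}{1+u_c}\ge(1-10\chi)(1-\sqrt\chi)-4\Gamma\chi,$$

so $u_c\le(1+O(\sqrt\chi))\gamma_c-1$ once $\chi_0$ is small. The remaining tokens of $\mathcal U$ have $u_c<\lambda_c\chi^{-1/2}$, and these sum to at most $4\sqrt\chi$. Since $Z=1+u(\mathcal U)$, this proves (8).

*From mass to KL.* The last draw's contribution to $Y$ has second moment at most $\sum_{c\in\mathcal B\cap T}q_cw_c^2\le9\chi/M$. With (12), this gives $\mathbb E_t(1-\hat Z^-)_+\le6\sqrt\chi$. Also $\hat Z^-\ge u(H)\ge\eta/2$, so

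$$\mathbb E_t[1/\hat Z^-]\le1+\frac2\eta\,\mathbb E_t(1-\hat Z^-)_+\le1+\frac{12\sqrt\chi}{\eta}.$$

By (10) and stationarity, the same bound holds for every ratio $p_c/u_c$. Hence $\mathrm{KL}(p\|\sigma)\le\log Z+12\sqrt\chi/\eta$.

For the other direction, merge the tokens into the two classes $\mathcal B$ and $\mathcal U$. With $h_2$ the binary entropy,

$$\mathrm{KL}(p\|\sigma)\ge p(\mathcal B)\log Z-h_2(p(\mathcal U))\ge(1-2\chi)\log Z-O(\sqrt\chi).$$

Combining these with (8), and enlarging $C_0$, proves (9). □

**Remark 1** (an explicit family). Fix $M$, $k$ and $\gamma>1$. Give $k$ tail tokens expected count $\lambda$ and probability $\gamma\lambda$. Give one more tail token the remaining proposal mass and probability $\lambda$, and put the rest of $p$ on the head. As $\lambda\to0$, both $\chi$ and $p(T)$ vanish, while the perplexity ratio tends to $1+k(\gamma-1)$. For $k=1$ and $\gamma=2$, Eq. (8) gives the rarely drawn token limiting softmax mass $1/2$.

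### A.5 IN-BATCH NEGATIVES

**Proposition 6** (no readout exists). *Let a batch contain $m\ge2$ i.i.d. documents of length $S$. Use the loss $-s_t+\log\sum_cN_ce^{s_c}$, where $N_c$ counts $c$ among all $mS$ targets. There is a source with a uniform unigram for which $s=0$ is optimal in every context. After $i$ tokens, with $1\le i<\min(S,V)$, every readout of these scores has expected KL error at least*

$$\frac{i}{(m-1)S+i}\log\frac Vi-\log2.$$

*Proof.* Let $\theta=(m-1)S$, and let $n_c$ count $c$ in a context $h$ of length $i$. Use the Pólya urn $p(c\mid h)=(n_c+\theta/V)/(\theta+i)$. It is exchangeable, so each token is marginally uniform, and each of the document's remaining $S-i$ tokens has conditional law $p(\cdot\mid h)$. Therefore

$$\mathbb E[N_c\mid h]=n_c+(S-i)\,p(c\mid h)+\theta/V=mS\,p(c\mid h).$$

The gradient at $s=0$ is $\mathbb E[N_c\mid h]/(mS)-p(c\mid h)=0$, and the loss is convex.

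A readout of these scores predicts one distribution in every context. The best such distribution is the uniform marginal. The set of tokens seen in $h$ has true probability at least $i/(\theta+i)$ and uniform probability at most $i/V$. Merging the tokens into that set and its complement gives the bound. □
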